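# Identifiability of Finite Mixtures of Polynomial Trajectories with Unspecified i.i.d. Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With normal errors, $d+1$ measurements per subject identify a finite mixture of polynomial trajectories of degree $d\ge1$. We study what is needed when the errors are still i.i.d. over time within each group, but follow an arbitrary group-specific distribution. If no two trajectories are parallel, $d+2$ measurements identify the model, however many groups it has. With $d+1$ measurements, such models are identifiable up to $2^{d-1}$ groups, but not for $2^d+1$ groups. If up to $L$ trajectories may be mutually parallel, the number of measurements needed is $\max(d+2,2L-1)$, up to an additive term of at most $2\log_2L$.

**Keywords:** Identifiability, Finite Mixture Models, Trajectories, Nonparametric Errors.

## 1 Introduction

The groups found by a trajectory mixture are usually interpreted as real sub-populations. This is hard to defend if they are only determined by the assumption of normal errors. Bauer and Curran ([2]) showed that non-normal data can produce spurious trajectory classes. One should therefore know which panels identify the groups without that assumption.

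For normal errors, the theory goes back to Teicher ([12]), Yakowitz and Spragins ([15]) and, for regressions, Hennig ([5]). Noel and Schiltz ([10]) treat polynomial trajectories of degree $d$, measured at $T$ common ages, or waves. Their criterion is $T\ge d+1$, whatever the number $K$ of groups.

For unspecified distributions, Hall and Zhou ([4]) studied two groups. Allman, Matias and Rhodes ([1]) showed that three conditionally independent measurements suffice if the $K$ component distributions of each measurement are linearly independent. This hypothesis bears on the unknown distributions. It fails, for instance, when two trajectories with the same error distribution cross at an observed age. For i.i.d. measurements without such a hypothesis, Vandermeulen and Scott ([14]) proved that $2K-1$ measurements are necessary and sufficient. Vandermeulen and Saitenmacher ([13]) interpolate between these two situations. Hunter and Young ([6]) and Kitamura and Laage ([7]) use non-parallel regression functions to identify cross-sectional mixtures. Their results for a general number of groups rely on a covariate that varies continuously.

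We prove that, for i.i.d. errors and non-parallel trajectories, giving up normality costs exactly one wave. The criterion of [10] does not extend: for $T=d+1$, we construct a normal mixture with the same distribution as a non-normal one that has as many groups, but other trajectories. Every non-parallel counterexample needs exponentially many groups in $d$. For $T\ge d+2$, all non-parallel mixtures are identifiable, with no assumption of linear independence, moments, symmetry or genericity. To our knowledge, this is the first bound for this model that does not grow with $K$.

We also allow up to $L$ mutually parallel trajectories. We obtain the exact number of waves for $L=1$ and for $L$ large compared with $d$. In between, a gap of at most $2\log_2L$ waves remains.

Section two describes the model. Section three defines identifiability and develops two tools. Section four contains the examples and the identifiability theorems.

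## 2 Finite Mixture Models

Consider a subject measured at ages $a_1<\dots<a_T$, and fix $d\ge1$. In Nagin's model ([9]), the subject belongs to group $k$ with probability $\pi_k>0$, and then

$$Y_t=\beta_0^k+\sum_{j=1}^d\beta_j^ka_t^j+\varepsilon_t^k,\qquad t=1,\dots,T.\tag{1}$$

We keep the assumption that $\varepsilon_1^k,\dots,\varepsilon_T^k$ are i.i.d. Their distribution is arbitrary and may depend on $k$.

Let $P_k(a)=\sum_{j=1}^d\beta_j^ka^j$, and let $F_k$ be the distribution of $\beta_0^k+\varepsilon^k_t$. A *group* is thus a pair $(P,F)$, where $P$ is a polynomial of degree at most $d$ with $P(0)=0$ and $F$ is a probability measure on $\mathbb R$. Any convention for centring the errors recovers the intercept from $F$. Two groups are *parallel* if they have the same $P$.

Let $\Omega$ be the set of finitely supported probability measures $J=\sum_k\pi_k\delta_{(P_k,F_k)}$ on the set of groups. With $\mu_P=(P(a_1),\dots,P(a_T))$, the distribution of $Y$ is

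$$\mathcal L_J=\sum_{k=1}^K\pi_k\,\delta_{\mu_{P_k}}*F_k^{\otimes T},\tag{2}$$

where $*$ is convolution. Let $\Omega_L$ consist of those $J\in\Omega$ in which at most $L$ groups share the same $P$. The total number of groups is not bounded in $\Omega_L$, and $\Omega_1$ is the class of non-parallel mixtures.

In a population with individual ages, our positive results only require one subject with enough waves. Our examples apply to panels with common ages, whatever these ages are.

## 3 Identifiability

A subset of $\Omega$ is *identifiable* if $J\mapsto\mathcal L_J$ is injective on it. Following [14], we call $J$ *determined* if no other element of the whole set $\Omega$ has the distribution $\mathcal L_J$.

Some restriction on parallel groups is unavoidable. This is due to Vandermeulen and Scott ([14]), and we recall the short argument.

**Proposition 1.** *If $T\le 2L-2$, then $\Omega_L$ is not identifiable. If $T\le2L-1$, some $J\in\Omega_L$ is not determined.*

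*Proof.* Let $n>T$, and let $F_j$ be the Bernoulli distribution with parameter $j/n$. Then $F_j^{\otimes T}$ is a polynomial of degree at most $T$ in $j$, so $\sum_{j=0}^n(-1)^j\binom njF_j^{\otimes T}=0$. Separate the even and odd values of $j$, take $P=0$, and choose $n=2L-1$ or $n=2L$. □

We regard finitely supported signed measures as functions. The *leading point* of a nonzero such measure on $\mathbb R^T$ is the lexicographically largest point of its support, and the *leading mass* is its value there. Let $R$ be the convolution ring of finitely supported signed measures on $\mathbb R$. We say that $F$ has a *light right tail* if $\int e^{\theta y}\,dF(y)<\infty$ for all $\theta>0$.

Our first tool replaces arbitrary distributions by elements of $R$.

**Proposition 2.** *Let $F_1,\dots,F_n$ be probability measures on $\mathbb R$, and let $\mu_k\in\mathbb R^T$ and $c_k\in\mathbb R$ satisfy*

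$$\sum_{k=1}^nc_k\,\delta_{\mu_k}*F_k^{\otimes T}=0.\tag{3}$$

*Then there are nonzero $\varphi_1,\dots,\varphi_n\in R$ such that*

$$\sum_{k=1}^nc_k\,\delta_{\mu_k}*\varphi_k^{\otimes T}=0,\tag{4}$$

*and such that $\varphi_j$ and $\varphi_k$ are not proportional when $F_j\ne F_k$. If all $F_k$ have light right tails, the $\varphi_k$ can be chosen with positive leading masses.*

*Proof.* Call an element of $R$ positive if its leading mass is positive. Leading masses multiply under convolution, so $R$ is an ordered integral domain. Let $\mathbb K$ be its ordered field of fractions, and put

$$\mathcal M=\Big\{\sum_k\rho_k*F_k:\rho\in R^n\Big\},\qquad \mathcal N=\Big\{\rho\in R^n:\sum_k\rho_k*F_k=0\Big\}.$$

Let $U$ be the orthogonal complement of $\mathcal N$ in $\mathbb K^n$ for the standard bilinear form. We first show that

$$U^\perp\cap R^n=\mathcal N.\tag{5}$$

Let $\rho\in U^\perp\cap R^n$ and $G=\sum_k\rho_k*F_k$. Since $U^\perp$ is the $\mathbb K$-span of $\mathcal N$, we have $\gamma*G=0$ for some nonzero $\gamma\in R$. The Fourier transform of $\gamma$ is analytic and has isolated zeros, and that of $G$ is continuous. Hence $G=0$, which proves (5).

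Every $v\in U\cap R^n$ gives a well-defined $R$-linear map $\mathcal M\to R$ sending $F_k$ to $v_k$. Take a basis of $U$ with entries in $R$, and let $\ell_1,\dots,\ell_m$ be the corresponding maps. By (5), their common kernel is zero. Choose $B>0$ such that all $\ell_i(F_k)$ are supported in $[-B,B]$, and set

$$\ell=\sum_i\delta_{3iB}*\ell_i,\qquad\varphi_k=\ell(F_k).\tag{6}$$

On the real span of the $F_k$, the summands of $\ell$ take values with disjoint supports. So $\ell$ is injective on this span. Distinct probability measures are not proportional, and therefore the $\varphi_k$ are nonzero and have the stated non-proportionality.

If $G_1,\dots,G_s$ are linearly independent finite signed measures, there are bounded measurable functions $g_i$ with $\int g_i\,dG_j=\delta_{ij}$. The products $G_{i_1}\otimes\dots\otimes G_{i_T}$ are then linearly independent too. Thus (3) holds in the algebraic tensor power $\mathcal M^{\otimes T}$ over $\mathbb R$. Applying $\ell^{\otimes T}$ gives (4), because $\ell$ commutes with translations.

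For the last assertion we use Gordan's alternative ([11], Section 7.8): either a subspace $U$ contains a vector with all entries positive, or $U^\perp$ contains a nonzero vector with nonnegative entries. Its proof by Fourier–Motzkin elimination is valid over any ordered field. After multiplication by the square of a common denominator, the vector lies in $R^n$.

In the second case, (5) gives $\sum_k\rho_k*F_k=0$, where the $\rho_k$ are nonnegative in the order of $R$ and not all zero. Then

$$\sum_k\int e^{\theta y}d\rho_k(y)\int e^{\theta y}dF_k(y)=0\qquad\text{for all }\theta>0.$$

This is impossible, since every term with $\rho_k\neq0$ is positive for large $\theta$. So the first case holds, and it provides a map $\ell_{m+1}$ with all $\ell_{m+1}(F_k)$ positive. Include it as the last summand in (6), enlarging $B$ if necessary. It then supplies the leading mass of every $\varphi_k$. □

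Our second tool describes the leading point of a sum of parallel terms. Split a non-increasing vector $y\in\mathbb R^T$ into maximal blocks of equal coordinates, of successive lengths $m_0,m_1,\dots,m_q$, and put

$$\kappa(y)=\prod_{i=1}^q(m_i+1).$$

The first block is not counted, so $\kappa(y)=1$ for a constant vector.

The proof below uses a moment matrix, a classical device for mixtures (Lindsay [8]). The rank argument is adapted from Forbes and Shpilka ([3]), who bound the leading monomial of a short sum of powers of linear forms. For case (ii), we use the signature of the matrix as well.

**Proposition 3.** *Let $f_1,\dots,f_n\in R$ be distinct with leading mass $1$, where $n\geq1$. Let $S=\sum_kw_kf_k^{\otimes T}$ with all $w_k\ne0$. Suppose that either*

*(i) $n\le2L$ and $T\ge2L-1$, or*

*(ii) at most $L$ of the $w_k$ are positive and $T\ge2L$.*

*Then $S\neq0$ and its leading point $y$ is non-increasing. Moreover, $\kappa(y)\le2L$ in case (i), and $\kappa(y)\le2L+1$ in case (ii).*

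*Proof.* Let $u$ be the largest of the leading points of the $f_k$, and let $I$ be the set of indices attaining it. For a finite multiset $b$ of real numbers, possibly empty, put

$$D(b)=\sum_{k\in I}w_k\prod_{x\in b}f_k(x).$$

Adding copies of $u$ to $b$ does not change $D(b)$, and $D(b)=0$ if $b$ has an element larger than $u$.

The function $D$ is not identically zero. Indeed, fix $k_0\in I$, and for every other $j\in I$ choose $x_j$ with $f_j(x_j)\ne f_{k_0}(x_j)$. The sum

$$\sum_{k\in I}w_k\prod_{j\in I\setminus\{k_0\}}\big(f_k(x_j)-f_j(x_j)\big)$$

is a linear combination of values of $D$ and has exactly one nonzero term.

Write $b\succ b'$ if $|b|<|b'|$, or if $|b|=|b'|$ and $b$ has the larger multiplicity at the largest number where the multiplicities differ. This total order is preserved by adding the same multiset to both sides. For equal sizes, it is the lexicographic order of the non-increasing rearrangements.

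From now on, let $b$ be the largest multiset with $D(b)\ne0$, and let $r=|b|$. All its elements are smaller than $u$. If their multiplicities are $m_1,\dots,m_q$, then $b$ has

$$s=\prod_{i=1}^q(m_i+1)\ge r+1$$

sub-multisets $b_1\succ\dots\succ b_s$. Taking complements in $b$ reverses their order, so $b_i+b_{s+1-i}=b$. The symmetric matrix $H=(D(b_i+b_j))$ therefore satisfies

$$H_{ij}=0\ \text{ if } i+j\le s,\qquad H_{ij}=D(b)\ \text{ if } i+j=s+1.\tag{7}$$

So $H$ is nonsingular. Its quadratic form vanishes on the span of the first $\lfloor s/2\rfloor$ coordinate vectors, and hence it has at least $\lfloor s/2\rfloor$ positive eigenvalues. On the other hand, $H=\sum_{k\in I}w_kv_kv_k^{\top}$ with $(v_k)_i=\prod_{x\in b_i}f_k(x)$. It follows that

$$|I|\ge s,\qquad \#\{k\in I:w_k>0\}\ge\lfloor s/2\rfloor.\tag{8}$$

Thus $s\le2L$ in case (i) and $s\le2L+1$ in case (ii). In both cases $r\le T$.

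Let $S_I=\sum_{k\in I}w_kf_k^{\otimes T}$, so that $S_I(y)=D(\{y_1,\dots,y_T\})$. Let $y^*$ consist of $T-r$ copies of $u$, followed by $b$ in non-increasing order. Then $S_I(y^*)=D(b)\ne0$ and $\kappa(y^*)\le s$. A lexicographically larger point of the support would also begin with $T-r$ copies of $u$, and its other coordinates would form a multiset $b'\succ b$ with $D(b')\neq0$. So $y^*$ is the leading point of $S_I$.

If $T>r$, it is also the leading point of $S$, because the terms outside $I$ vanish when $y_1\ge u$. The same holds trivially if $I=\{1,\dots,n\}$.

It remains to consider $T=r$ and $|I|<n$. This cannot occur in case (i), where it would give $|I|\ge T+1\ge n$. In case (ii), it forces $r=2L$ and $s=r+1$. Hence $q=1$, and $y^*$ is constant.

By (7), the upper left block of $H$ of size $L+1$ is then $\mathrm{diag}(0,\dots,0,D(b))$. If $D(b)$ were positive, the nonsingular matrix $H$ would have at least $L+1$ positive eigenvalues, which is impossible with $L$ positive weights. So $D(b)<0$. By (8), all weights outside $I$ are negative. Thus $S_I$ and $S-S_I$ both have a constant leading point and a negative leading mass, and so does their sum. □

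## 4 Identifiability of trajectory mixtures without normality

Suppose that $J\ne J'$ and $\mathcal L_J=\mathcal L_{J'}$. Write

$$J-J'=\sum_{k=1}^nc_k\,\delta_{(P_k,F_k)}$$

with distinct groups and $c_k\neq0$. Apply Proposition 2, and write $\varphi_k=\lambda_kf_k$, where $\lambda_k$ is the leading mass. We obtain

$$\sum_{k=1}^nw_k\,\delta_{\mu_{P_k}}*f_k^{\otimes T}=0,\qquad w_k=c_k\lambda_k^T\ne0,\tag{9}$$

where terms with the same $P_k$ have distinct $f_k$. All our positive results come from this relation.

### 4.1 Panels with $d+1$ waves

For $T=d+1$, the normal model is identifiable ([10], Proposition 3). The next theorem measures how much of this survives without normality.

**Theorem 1.** *Let $T=d+1$.*

*(a) Two distinct elements of $\Omega_1$ with the same distribution have at least $2^d+2$ groups together. In particular, non-parallel mixtures with at most $2^{d-1}$ groups are identifiable. The bound $2^d+2$ is attained when $d$ is odd.*

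*(b) There are two distinct elements of $\Omega_1$ with the same distribution and $2^d+1$ groups each.*

*(c) There are two distinct elements of $\Omega_1$ with the same distribution and $3^d+1$ equally weighted groups each, one of which has standard normal errors in all groups.*

*Proof.* Since $T=d+1$, every vector of $\mathbb R^T$ is the vector of values of a unique trajectory. Two trajectories are parallel exactly when these vectors differ by a constant vector. Below, $e_1=(1,0,\dots,0)$ and $g$ is the standard normal density.

**(a)** The convex hull of the support of a term $\delta_\mu*f^{\otimes T}$ is a cube, possibly a point. We call it the *box* of the term. Two terms of (9) with the same box have the same $P_k$, and their $f_k$ have the same leading point. Hence (9) has the following property.

(B) No box belongs to more than two terms. If two terms have the same box, no translate of one $f_k$ is proportional to the other.

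We prove by induction on $T\geq1$ that any relation $\sum_{k=1}^nw_k\delta_{\mu_k}*f_k^{\otimes T}=0$ with $n\geq1$ nonzero terms and property (B) has $n\ge2^{T-1}+2$. For $T=1$, property (B) excludes $n=2$, and $n=1$ is impossible.

Let $T\ge2$. For each coordinate $t$, let $[\alpha_t,\omega_t]$ be the smallest interval containing the $t$-th sides of all boxes. Let $I_t^-$ and $I_t^+$ be the sets of terms whose $t$-th side contains $\alpha_t$ and $\omega_t$ respectively.

Restriction to the hyperplane $y_t=\omega_t$ gives a relation in dimension $T-1$ among the terms of $I_t^+$, with nonzero coefficients. Two of these terms with the same restricted box have the same side length, and therefore the same original box. So (B) is inherited. The same holds for $I_t^-$, and thus $|I_t^\pm|\ge2^{T-2}+2$.

If $I_t^-\cap I_t^+$ is empty for some $t$, we are done. Otherwise, for every $t$, the length $\omega_t-\alpha_t$ is the largest side length of a box. All terms of $I_1^-\cap I_1^+$ then have the box $\prod_t[\alpha_t,\omega_t]$, so there are at most two of them. This gives

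$$n\ge2(2^{T-2}+2)-2=2^{T-1}+2.$$

To see that the bound is attained, let $l(x)=e^{-|x|}/2$ and $l_\pm(x)=l(x)\pm l(x-1)/3$. Both $l_+$ and $l_-$ are positive, because $e<3$. With $|\mu|=\sum_t\mu_t$, expanding the products gives

$$l_+^{\otimes T}(y)=l_-^{\otimes T}(y)+2\sum_{\mu\in\{0,1\}^T,\ |\mu|\text{ odd}}3^{-|\mu|}\,l^{\otimes T}(y-\mu).$$

For even $T$, the trajectories on the right are pairwise non-parallel. After normalization, a single group is a mixture of $2^{T-1}+1$ groups.

**(b)** Let $\bar g(x)=g(x)+g(x-1)$. Then

$$\bar g^{\otimes T}(y)+\sum_{\mu\in\{-1\}\times\{0,1\}^d}g^{\otimes T}(y-\mu)=\bar g^{\otimes T}(y+e_1)+\sum_{\mu\in\{1\}\times\{0,1\}^d}g^{\otimes T}(y-\mu),$$

since both sides are the sum of $g^{\otimes T}(y-\mu)$ over $\{-1,0,1\}\times\{0,1\}^d$. After normalization, each side is a non-parallel mixture of $2^d+1$ groups. Only the left side has a trajectory with $\mu_2-\mu_1=2$.

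**(c)** The function

$$h(x)=g(x+1)-g(x)+g(x-1)=g(x)\big(2e^{-1/2}\cosh x-1\big)\tag{10}$$

is a positive symmetric density, because $2e^{-1/2}>1$. It satisfies

$$h(x)+h(x-1)=g(x+1)+g(x-2).$$

Put $x=y_1$, multiply by $\prod_{t\ge2}h(y_t)$, and expand this product on the right side. Let $E_+$ and $E_-$ be the sets of points of $\{-1,2\}\times\{-1,0,1\}^d$ with an even and an odd number of zero coordinates respectively. We get

$$\sum_{\mu\in E_+}g^{\otimes T}(y-\mu)=h^{\otimes T}(y)+h^{\otimes T}(y-e_1)+\sum_{\mu\in E_-}g^{\otimes T}(y-\mu).\tag{11}$$

As $|E_\pm|=3^d\pm1$, each side is a sum of $3^d+1$ densities.

Two points of $E_+\cup E_-$ differ by $0$ or $\pm3$ in the first coordinate and by at most $2$ in the second. So distinct points are never parallel. The points parallel to $0$ and $e_1$ are $(-1,\dots,-1)$ and $(2,1,\dots,1)$, and both lie in $E_+$. Hence both mixtures belong to $\Omega_1$. They differ because $E_-$ is not empty. □

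#### Numerical example

Take linear trajectories observed at ages 1 and 2. Identity (11) gives the following two models, each with four groups of size $1/4$.

| Model A: trajectory | Error density | Model B: trajectory | Error density |
|---|---|---|---|
| $-1$ | $g$ | $0$ | $h$ |
| $3-a$ | $g$ | $2-a$ | $h$ |
| $-3+2a$ | $g$ | $-2+a$ | $g$ |
| $5-3a$ | $g$ | $4-2a$ | $g$ |

Model A satisfies the identifiability criterion of [10]. All errors in both models are smooth, symmetric and centred. Yet $(Y_1,Y_2)$ has exactly the same distribution in both, although the extreme slopes are $2$ and $-3$ in one and $1$ and $-2$ in the other.

A third wave at age 3 separates them. Since $h$ has variance 3, the variance of $Y_1-2Y_2+Y_3$ is 6 in model A and 12 in model B.

### 4.2 Panels with additional waves

We now show that an additional wave separates any two non-parallel mixtures. Put

$$Q=1+\lfloor\log_2L\rfloor.$$

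**Theorem 2.** *The class $\Omega_L$ is identifiable if*

$$T\ge\max(2L-1,\ d+2Q),$$

*and it is not identifiable if $T<\max(2L-1,\ d+2)$. In particular, $\Omega_1$ is identifiable if and only if $T\ge d+2$.*

The two bounds also coincide whenever $2L-1\ge d+2Q$. For linear trajectories, this covers every $L\ge3$. The proof rests on the following proposition.

**Proposition 4.** *Let $T\ge d+2Q$, and let $y,y'\in\mathbb R^T$ be non-increasing with $\kappa(y),\kappa(y')\le2L+1$. If a polynomial $P$ of degree at most $d$ satisfies $P(a_t)=y_t-y'_t$ for all $t$, then $P$ is constant.*

*Proof.* Let $A=\{t:y_t>y_{t+1}\}$, and define $A'$ likewise for $y'$. Since $2^{|A|}\le\kappa(y)\le2L+1<2^{Q+1}$, we have $|A|\le Q$. Similarly, $|A'|\le Q$.

Suppose that $P$ is not constant. For every $t\le T-1$ outside $A\cup A'$, Rolle's theorem gives a zero of the derivative of $P$ in $(a_t,a_{t+1})$. There are at most $d-1$ such zeros, so $|A\cup A'|\ge T-d\ge2Q$. Hence $T=d+2Q$, and $A$ and $A'$ are disjoint sets of size $Q$.

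The block lengths of $y$ now satisfy

$$1+\frac12\sum_{i=1}^Q(m_i-1)\le\prod_{i=1}^Q\frac{m_i+1}2=\frac{\kappa(y)}{2^Q}<2.$$

So $m_1+\dots+m_Q\le Q+1$, and $A\subseteq\{T-Q-1,\dots,T-1\}$. The same holds for $A'$. Therefore $2Q\le Q+1$, which gives $Q=1$, $T=d+2$ and $A\cup A'=\{d,d+1\}$.

The derivative of $P$ thus has $d-1$ zeros in $(a_1,a_d)$. The increments $P(a_{d+1})-P(a_d)$ and $P(a_{d+2})-P(a_{d+1})$ have opposite signs, since one comes from $y$ and the other from $-y'$. This yields another zero in $(a_d,a_{d+2})$, a contradiction. □

*Proof of Theorem 2.* Necessity. If $T\le d$, we may add $\prod_t(a-a_t)$ to the trajectory of a one-group model without changing its distribution. The case $T=d+1$ is Theorem 1, and the case $T\le2L-2$ is Proposition 1.

Sufficiency. Suppose that distinct $J,J'\in\Omega_L$ have the same distribution. Collect the parallel terms of (9):

$$\sum_P\delta_{\mu_P}*S_P=0,\qquad S_P=\sum_{k:P_k=P}w_kf_k^{\otimes T},\tag{12}$$

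where $P$ runs over the polynomials that occur. Each $S_P$ has at most $2L$ terms. By Proposition 3(i), it is nonzero, and its leading point $y_P$ is non-increasing with $\kappa(y_P)\le2L$.

The leading point of $\delta_{\mu_P}*S_P$ is $\mu_P+y_P$. The largest of these points must occur at least twice, or else its mass would not cancel in (12). So there are $P\neq\tilde P$ with

$$\mu_P-\mu_{\tilde P}=y_{\tilde P}-y_P.\tag{13}$$

By Proposition 4, $P-\tilde P$ is constant. It vanishes at $0$, so $P=\tilde P$, a contradiction. □

Kitamura and Laage ([7], Remark 3.5) point out that a restriction on parallelism is hard to impose in estimation. It is preferable to assume it only for the true model. This can be done at a cost of at most one further wave.

**Theorem 3.** *Let $T_0=\max(2L,\ d+2Q)$, let $T\ge T_0$ and let $J\in\Omega_L$. Then $J$ is determined if at least one of the following conditions holds:*

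- *$T_0$ is even;*
- *$T>T_0$;*
- *all distributions $F_k$ of $J$ have light right tails.*

*If $T<\max(2L,\ d+2)$, some $J\in\Omega_L$ is not determined.*

*Proof.* Suppose that $J'\in\Omega$ differs from $J$ and has the same distribution. We first arrange that $w_k$ has the sign of $c_k$ in (9).

Under either of the first two conditions, we discard waves so that $T$ is even and still at least $T_0$. Then $\lambda_k^T>0$. Under the third condition, $Y_1$ has a light right tail, and hence so do all distributions of $J'$. Proposition 2 then allows us to take $\lambda_k>0$.

A positive $c_k$ belongs to a group of $J$. Each $S_P$ in (12) therefore has at most $L$ positive weights. By Proposition 3(ii), it is nonzero, and its leading point is non-increasing with $\kappa(y_P)\le2L+1$. Equation (13) and Proposition 4 give the same contradiction as before.

The last statement follows from Proposition 1 and the necessity part of Theorem 2. □

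We do not know whether the tail condition can be removed when $T=T_0$ is odd. Normal errors satisfy it. Combining Theorem 3 with Theorem 1(c) and the one-group example for $T\le d$, we obtain the following criterion.

**Corollary 1.** *All non-parallel mixtures with normal errors are determined, among finite trajectory mixtures with arbitrary i.i.d. errors and any number of groups, if and only if $T\ge d+2$.*

### 4.3 Addition of covariates

Finally, add time-dependent covariates with group-specific coefficients, as in the generalized model of [10]:

$$Y=\beta^kA+\delta^kW+\varepsilon^k.$$

Here the rows of $A$ are the powers of the ages and the rows of $W$ are the covariates. Let $V\subseteq\mathbb R^T$ be the span of all these rows. It contains $\mathbf 1=(1,\dots,1)$. Let $p=\dim V$, and fix a complement $V_0$ of $\mathbb R\mathbf 1$ in $V$.

A group is now a pair $(\mu,F)$ with $\mu\in V_0$, and two groups are parallel if they have the same $\mu$. When the rows are linearly independent, $\mu$ determines all coefficients other than the intercept.

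**Theorem 4.** *Let $p\ge2$. The class of non-parallel finite mixtures with trajectories in $V$ and arbitrary group-specific i.i.d. errors is identifiable if and only if $T\ge p+1$.*

*Proof.* If $T=p$, then $V=\mathbb R^T$ and the examples of Theorem 1 apply.

If $T>p$, some coordinate vector does not belong to $V$. After renumbering the waves, we may assume that it is $e_T$. Suppose that two distinct mixtures of the class have the same distribution. Propositions 2 and 3(i), with $L=1$, lead as in (13) to distinct $\mu,\tilde\mu\in V_0$ with

$$\mu-\tilde\mu=\tilde y-y,\qquad\kappa(y)\le2,\quad\kappa(\tilde y)\le2.$$

The inequality $\kappa(y)\le2$ means that $y_1=\dots=y_{T-1}$, and likewise for $\tilde y$. So $\mu-\tilde\mu$ lies in the span of $\mathbf 1$ and $e_T$. It also lies in $V$, and $e_T\notin V$, so it is a multiple of $\mathbf 1$. Since it belongs to $V_0$, it is zero, a contradiction. □
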